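# THE INNER STARTING GUESS AND THE STABILITY OF INEXACT RAYLEIGH QUOTIENT ITERATION AT INTERIOR EIGENVALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We study the inexact Rayleigh quotient iteration for a Hermitian matrix, in exact arithmetic, when each linear system receives $m$ steps of the Conjugate Residuals method and no inner tolerance is imposed. Let the inner solver start from $\zeta z/\|r\|$, where $z$ is the current unit vector and $r$ is its eigenvalue residual. For a matrix of order $n$ with simple eigenvalues and $2\le m\le n-2$, we prove that an interior eigenvector attracts all nearby vectors if and only if $\zeta$ is not real. In particular, the usual zero guess is unstable. For the imaginary guess $\zeta=\mathrm i$ we prove convergence to any simple eigenvalue, provided that it is the one nearest the initial Rayleigh quotient and that the initial residual is at most one seventh of its gap. This holds for arbitrary inner iteration counts $m\ge2$, whatever the norm of the matrix. Each step then achieves at least a fraction $1-6.3\|r\|/\mathrm{gap}$ of the decrease in the squared residual that the same solver obtains on the Newton correction equation.

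*AMS subject classification:* 65F15, 65F10.

*Key words:* Interior eigenvalues, inexact Rayleigh quotient iteration, Conjugate Residuals, starting guess, Newton method.

## 1 Introduction.

Suppose that a good unit approximation $z$ to an eigenvector of a Hermitian matrix $A\in\mathbb C^{n\times n}$ is known. The Rayleigh quotient iteration (RQI) improves it by solving $(A-\theta I)w=z$, with $\theta=z^*Az$. When $A$ cannot be factored, a few steps of the Conjugate Residuals (CR) method may replace the solve. Simoncini and Eldén [11] showed that these steps can improve $z$ long before the residual of the linear system begins to fall. They start CR from zero. In [11, Section 9] they also consider, following Golub and Ye [5], the guess $\gamma z$ with $\gamma>0$ the norm of the previous solution, and they discuss its effect on the stopping test.

The convergence theory of the method rests on conditions on the inner accuracy; see [1, 12], and [7, 14] for the smallest eigenvalue. The weakest conditions known to us that cover interior eigenvalues are those of Jia [6]. For linear convergence he needs an inner residual norm of at most $1-c\|r\|^2$, where $r=Az-\theta z$, and a nondegeneracy assumption on the direction of the inner residual. He notes that the method may fail under stronger stagnation. For Galerkin solvers, inexact RQI is equivalent to an inexact Newton, or simplified Jacobi–Davidson, method [11, Proposition 3.2]; see [3, 13] for preconditioned versions. That equivalence does not cover CR.

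In this paper we ask whether the inner starting guess can decide the convergence of the outer iteration. At an interior eigenvalue it does.

We first show that every real guess $\gamma z$, with $\gamma$ a continuous function of $z$, is unstable. If the eigenvalues are simple and $2\le m\le n-2$, then arbitrarily close to each interior eigenvector there is a vector that $m$ CR steps turn into one orthogonal to that eigenvector. For the zero guess, $3\le m\le n-1$ and almost every spectrum, the failure extends to open sets of starting vectors.

We then show that an imaginary guess removes the obstruction. With $w^{(0)}=\mathrm i z/\|r\|$, the iteration converges to a simple eigenvalue, interior or not, from a region that depends only on its gap. Any inner iteration counts $m\ge2$ will do, and no tolerance or nondegeneracy condition is needed. The proof bounds each step by the CR residual for the Newton equation, which gives a quantitative substitute for the Galerkin equivalence. Every other nonreal multiple of $z/\|r\|$ also gives local convergence.

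Two earlier ideas are related. Friess, Gilbert and Scheichl [4] add an imaginary part to the *shift* of exact RQI in order to target interior eigenvalues. Here the shift and the linear system are unchanged. Also, the residual of a least squares solver for a singular system approximates a null vector, as exploited by Choi [2]. The imaginary part of our iterate is a residual of this kind.

We work in exact arithmetic and with the 2-norm. Subscripts $k$ count outer iterations and are dropped within one step, whose output carries the subscript $+$. The imaginary unit is $\mathrm i$, and $\mathcal P_m$ is the space of real polynomials of degree at most $m$. An eigenvector $y$ *attracts* if $\angle(z_k,y)\to0$ for every $z_0$ in some neighborhood of $y$. An iterate that is an eigenvector is regarded as stationary.

## 2 The inexact iteration and the Newton equation.

Let $z$ be a unit vector that is not an eigenvector, and set
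$$\theta=z^*Az,\qquad C=A-\theta I,\qquad r=Cz .$$
By CR we mean the Krylov method that minimizes the residual norm, implemented for indefinite matrices as in [8] or [11, Appendix A]. We study the following iteration.

> **Inexact RQI with inner guess $\gamma z$.** Given $z_0$ with $\|z_0\|=1$, for $k=0,1,\dots$
>
> 1. Compute $\theta_k=z_k^*Az_k$ and $r_k=Az_k-\theta_kz_k$. Choose $\gamma_k$ and $m_k$.
> 2. Apply $m_k$ CR steps to $(A-\theta_kI)w=z_k$, starting from $\gamma_kz_k$.
> 3. Set $z_{k+1}=w/\|w\|$.

After $m$ steps, $w=\gamma z+q(C)(I-\gamma C)z$, where $q$ has degree less than $m$. With $p(t)=1-tq(t)$, the polynomial $q$ minimizes
$$\|z-Cw\|=\|p(C)(I-\gamma C)z\|. \tag{2.1}$$
If there are several minimizers, the one of least degree is taken. The square of (2.1) is a sum of the values $|p|^2$ at real nodes, with nonnegative weights. Hence $q$ *is real, even if $\gamma$ is not*. Rearranging,
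$$w=x+\gamma s=\varphi(C)z,\qquad x=q(C)z,\quad s=z-Cx,\quad \varphi=q+\gamma p. \tag{2.2}$$
If $\gamma$ is not real, a real zero of $\varphi$ would be a common zero of $p$ and $q$, which is impossible. In that case the step cannot annihilate any eigencomponent of $z$, and in particular $w\ne0$.

The new residual satisfies
$$\|r_+\|^2+(\theta_+-\theta)^2=\frac{\|Cw\|^2}{\|w\|^2}. \tag{2.3}$$

Let $H$ be the restriction of $(I-zz^*)C$ to $z^\perp$. Newton's method on the unit sphere replaces $z$ by $z+d$, where
$$Hd=-r,\qquad d\perp z. \tag{2.4}$$
We write $\rho_m$ for the relative residual norm of (2.4) after $m$ CR steps from zero, and we set
$$\delta_m=1-\rho_m^2,\qquad \omega=\|r\|\,\|H^{-1}\| .$$
Both methods use $m$ products with $A$ besides $Az$, and both produce a vector in $\operatorname{span}\{z,Az,\dots,A^mz\}$.

**Example 1.** Let $A=\operatorname{diag}(1,2,3)$ and $z=(\varepsilon,c,\varepsilon)^T$, with $c=\sqrt{1-2\varepsilon^2}$. For $m=2$ we have $p(t)=1-t^2$ and $q(t)=t$ for both of the following guesses. The zero guess gives $w=(-\varepsilon,0,\varepsilon)^T$, which is orthogonal to the wanted eigenvector however small $\varepsilon$ is. The guess $\mathrm iz/\|r\|$ gives
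$$w=\bigl(-\varepsilon,\ \mathrm ic/(\sqrt2\,\varepsilon),\ \varepsilon\bigr)^T,$$
whose angle with that eigenvector is $O(\varepsilon^2)$.

## 3 Real starting guesses.

In this section $A$ has simple eigenvalues $\lambda_1<\dots<\lambda_n$, with orthonormal eigenvectors $y_l$. We write $z=\sum c_ly_l$ and $\mu_l=\lambda_l-\theta$. The scalar $\gamma=\gamma(z)$ is a real continuous function on the unit vectors that are not eigenvectors. This includes zero, any other constant, and $\zeta/\|r\|$ with $\zeta$ real.

**Lemma 3.1.** *Let $2\le m\le n-2$, or let $\gamma\equiv0$ and $2\le m\le n-1$.*

*(a) On the set where all $c_l\neq0$, the vector $w$ is nonzero and depends continuously on $z$.*

*(b) Let $\bar z$ have exactly two nonzero coefficients, and suppose that its Rayleigh quotient $\bar\theta$ is not an eigenvalue. Then $w\to(A-\bar\theta I)^{-1}\bar z$ as $z\to\bar z$.*

*Proof.* (a) The normal equations for $q$ involve the Gram matrix of the weights $|c_l|^2\mu_l^2(1-\gamma\mu_l)^2$. At most two of these weights vanish, and at most one if $\gamma\equiv0$. So the Gram matrix is positive definite, and $q$ is continuous.

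Since $\deg\varphi<n$, the equality $w=0$ would force $\varphi\equiv0$. If $\gamma\ne0$, this contradicts $\varphi(1/\gamma)=\gamma$. If $\gamma=0$, it contradicts minimality, because $z$ is not orthogonal to $C^2z$.

(b) Let $\bar p$ be the quadratic with $\bar p(0)=1$ that vanishes at the two nodes $\lambda_l-\bar\theta$ present in $\bar z$. Then $\|z-Cw\|\le\|\bar p(C)(I-\gamma C)z\|\to0$, while $C$ tends to a nonsingular matrix. □

The wanted component of the exact solution changes sign by passing through infinity as $\theta$ crosses $\lambda_j$. A continuous real approximation has to pass through zero instead.

**Theorem 3.2.** *Let $1<j<n$, and let $m$ be as in Lemma 3.1. Every neighborhood of $y_j$ contains a vector $z$ for which $w\ne0$ and $y_j^*w=0$. All later iterates are then orthogonal to $y_j$, so $y_j$ does not attract.*

*Proof.* Let $U$ be the set of unit vectors with all $c_l>0$ and $c_j^2>1-\varepsilon$. It is connected, being convex in the variables $c_l^2$. By (2.2) and Lemma 3.1(a), $y_j^*w=c_j\varphi(\mu_j)$ is real and continuous on $U$.

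For small $\psi>0$, the vectors $z^\pm=\cos\psi\,y_j+\sin\psi\,y_{j\pm1}$ lie in the closure of $U$. Their Rayleigh quotients $\theta^\pm$ lie strictly between $\lambda_j$ and $\lambda_{j\pm1}$. By Lemma 3.1(b),
$$y_j^*w\to\frac{\cos\psi}{\lambda_j-\theta^\pm}\qquad\text{as } z\to z^\pm .$$
The two limits have opposite signs, so $y_j^*w$ vanishes somewhere in $U$. Later iterates are polynomials in $A$ applied to $w$. □

For $\gamma=\zeta/\|r\|$ with $\zeta>0$ and $2\le m\le n-2$, the same conclusion holds even for $j=1$. Indeed, $y_1^*w<0$ near $z^+$. For the other sign, take $z=\cos\psi\,y_1+\sin\psi\,u$, where $u\perp y_1$ is a fixed unit vector whose other coefficients are positive, and let $\psi\to0$. The coefficients of $(I-\gamma C)z$ along $y_2,\dots,y_n$ have nonzero limits, and (2.1) is at most $(1+\zeta^2)^{1/2}$. Hence $q$ stays bounded, and $\varphi(\mu_1)\to+\infty$.

Theorem 3.2 might suggest that only a null set of starting vectors is lost. For the zero guess this is not so.

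**Theorem 3.3.** *Let $\gamma\equiv0$, $3\le m\le n-1$ and $1<j<n$. Suppose that $\alpha=\lambda_j-\lambda_1$ is smaller than $\beta=\lambda_n-\lambda_j$, and that none of the numbers*
$$t_k=\frac{\lambda_1+R_k\lambda_n}{1+R_k},\qquad R_k=(\alpha/\beta)^{3^k},\quad k\ge1,$$
*is an eigenvalue. Then every neighborhood of $y_j$ contains a nonempty open set of starting vectors for which $\theta_k<(\lambda_1+\lambda_2)/2$ for all large $k$.*

*Proof.* See Appendix A. □

The case $\alpha>\beta$ follows on replacing $A$ by $-A$. The excluded spectra form a set of measure zero.

## 4 The inner iterate in terms of the Newton equation.

From now on $A$ is any Hermitian matrix, and $H$ is assumed nonsingular. In all one-step arguments we scale $A$ so that $\|r\|=1$. This leaves $\omega$, $\rho_m$ and the direction of $w$ unchanged, and it turns the guess $\zeta z/\|r\|$ into $\zeta z$.

For a polynomial $f$ put $\langle f\rangle=r^*f(H)r$ and $\|f\|=\|f(H)r\|$. These are the integral and the $L^2$ norm for a probability measure $\nu$ supported in $|t|\ge1/\omega$. In particular, $\|f\|\le\omega\|tf\|$.

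Let $f_m\in\mathcal P_{m-1}$ minimize $\|1-tf\|$. Then
$$\|1-tf_m\|=\rho_m,\qquad \langle tf_m\rangle=\|tf_m\|^2=\delta_m,\qquad |\langle f_m\rangle|^2\le\|f_m\|^2\le\omega^2\delta_m . \tag{4.1}$$
Define
$$Bf=\frac{f-f(0)}{t},\qquad e(f)=\langle Bf\rangle .$$

**Lemma 4.1.** *The vectors $x=q(C)z$ with $q\in\mathcal P_{m-1}$ are exactly the vectors*
$$x=f(0)z+(Bf)(H)r,\qquad f\in\mathcal P_{m-1}.$$
*With $e=e(f)$ and $s=z-Cx$ we have*
$$Cx=ez+f(H)r,\qquad s=(1-e)z-f(H)r,\qquad Cs=-\langle f\rangle z+(1-e-tf)(H)r. \tag{4.2}$$

*Proof.* We have $Cz=r$, and $Cd=(r^*d)z+Hd$ for $d\perp z$. The numbers $r^*H^lr$ are real. By induction, $z,Cz,\dots,C^{m-1}z$ and $z,r,\dots,H^{m-2}r$ therefore have the same real span (cf. [11, Lemma 3.1]). The same two identities give (4.2). □

Thus the scalar $e$ is the main coupling between the two linear systems. The next lemma controls it. Its second bound becomes small when CR stagnates on (2.4), and this is what makes the later results independent of $\|A\|$.

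**Lemma 4.2.** *For $m\geq1$ and $f\in\mathcal P_{m-1}$,*
$$|e(f)|\le\omega\bigl(\|f\|+|f(0)|\bigr) \tag{4.3}$$
*and*
$$|e(f)|\le\omega^2\|tf\|\,\min\Bigl\{\frac1{\rho_{m-1}},\ \frac{\sqrt{\delta_m}}{\rho_m^2}\Bigr\}, \tag{4.4}$$
*where a term with zero denominator is omitted.*

*Proof.* The Cauchy–Schwarz inequality gives $|e(f)|\le\omega\|f-f(0)\|$, and (4.3) follows.

Let $\pi_0=1,\pi_1,\dots$ be the orthonormal polynomials of $\nu$, and put $u_l=\pi_l(0)$. If $\rho_l>0$, then $\nu$ has more than $l$ points of support, so $\pi_0,\dots,\pi_l$ exist. Minimizing the norm subject to the value $1$ at the origin gives
$$\rho_l^{-2}=u_0^2+\dots+u_l^2 .$$
Assume $\rho_{m-1}>0$ and write $f=\sum_{l<m}a_l\pi_l$. Then
$$f-f(0)=\sum_{l\ge1}a_l\pi_l-\Bigl(\sum_{l\ge1}a_lu_l\Bigr)\pi_0,$$
so that
$$|e(f)|\le\frac{\omega}{\rho_{m-1}}\Bigl(\sum_{l\ge1}a_l^2\Bigr)^{1/2}. \tag{4.5}$$
The last factor is at most $\|f\|\le\omega\|tf\|$. This proves the first bound in (4.4).

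Now assume $\rho_m>0$, and let $v_l=\int\pi_l(t)\,t^{-1}d\nu$. Bessel's inequality gives $\sum v_l^2\le\omega^2$. For $l<j$, the polynomial $\pi_j$ is orthogonal to $B\pi_l$, and hence
$$\langle\pi_l\,B\pi_j\rangle=\int\frac{\pi_l\pi_j}{t}\,d\nu-u_jv_l=u_lv_j-u_jv_l .$$
For $l\ge j$ the left side is zero. Write $tf=\sum_{j\le m}b_j\pi_j$. Since $f=B(tf)$, we get $a_l=\sum_{j>l}(u_lv_j-u_jv_l)b_j$. By the Cauchy–Schwarz inequality and Lagrange's identity,
$$\sum_{l\ge1}a_l^2\le\|tf\|^2\sum_{1\le l<j\le m}(u_lv_j-u_jv_l)^2\le\omega^2\|tf\|^2\sum_{l=1}^mu_l^2=\omega^2\|tf\|^2\frac{\delta_m}{\rho_m^2}.$$
Insert this in (4.5) and use $\rho_{m-1}\ge\rho_m$. □

**Corollary 4.3.** *If $\omega<1$ and $m\geq1$, there is an index $1\le l\le m$ such that $|e(f_l)|\le\omega^{3/2}$ and either $l=m$ or $\rho_l^2\le\omega$.*

*Proof.* Take the first $l\le m$ with $\rho_l^2\le\omega$, or $l=m$ if there is none. Then $\rho_{l-1}^2>\omega$. Apply (4.4) with $l$ in place of $m$, and use $\|tf_l\|\le1$. □

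## 5 Eigenvalue residual bounds for the imaginary guess.

The following theorem is our main estimate. It assumes nothing about the position of the eigenvalue or the accuracy of the inner solve.

**Theorem 5.1.** *Assume that $\omega\le1/6$. Let $w$ result from $m\ge1$ CR steps on $Cw=z$ with $w^{(0)}=\mathrm iz/\|r\|$. Then*
$$\|r_+\|^2+(\theta_+-\theta)^2\le\bigl(\rho_m^2+6\omega(1-\rho_m^2)\bigr)\|r\|^2. \tag{5.1}$$

*Proof.* Let $\|r\|=1$, $\delta=\delta_m$ and $\eta=1-(1-6\omega)\delta$, so that $6\omega\le\eta\le1$. By (2.3) we must show that
$$\Phi:=\|Cw\|^2-\eta\|w\|^2\le0 .$$

We have $w=x+\mathrm is$ and $z-Cw=s-\mathrm iCs$. Inner products among $x,s,Cx,Cs$ are real, so no cross terms occur in the norms. By Lemma 4.1, CR minimizes over $f\in\mathcal P_{m-1}$ the quantity
$$J(f)=\|s\|^2+\|Cs\|^2=(1-e)^2+\|f\|^2+\langle f\rangle^2+\|1-e-tf\|^2 .$$
Let $f$ now denote the minimizer. Put $e=e(f)$ and $D=J(0)-J(f)=2-J(f)$. Since $J=\|z-Cx\|^2+\|r-C^2x\|^2$, the orthogonality of the least squares residual gives
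$$D=\|Cx\|^2+\|C^2x\|^2\ge e^2+\|e+tf\|^2\ge\tfrac12\|tf\|^2. \tag{5.2}$$
From (4.2),
$$\|Cw\|^2=J(f)+\|Cx\|^2-\|s\|^2=1-D+2e,\qquad \|w\|^2\ge1-2e+f(0)^2+\|f\|^2 .$$
Therefore
$$\Phi\le1-\eta-D+2(1+\eta)e-\eta\bigl(f(0)^2+\|f\|^2\bigr). \tag{5.3}$$

To bound $D$ from below, we compare $f$ with $f_l$ for $l\le m$. With $e_l=e(f_l)$, (4.1) gives
$$J(f_l)\le2(1-e_l)^2-2(1-e_l)\delta_l+\delta_l+2\omega^2\delta_l,$$
and so
$$D\ge(1-2\omega^2)\delta_l-(4-2\delta_l)|e_l|-2e_l^2. \tag{5.4}$$

*Case 1: $\delta\le1/2$.* The second bound in (4.4) yields $|e_m|\le2\omega^2\delta$. Then (5.4) with $l=m$ gives $D\ge(1-11\omega^2)\delta$. The same bound and (5.2) yield
$$|e|\le2\omega^2\sqrt{2\delta D}\le\sqrt2\,\omega^2(\delta+D).$$
Thus $2(1+\eta)e\le6\omega^2(\delta+D)$. By (5.3),
$$\Phi\le\bigl[1-6\omega+6\omega^2-(1-6\omega^2)(1-11\omega^2)\bigr]\delta\le(23\omega^2-6\omega)\delta\le0 .$$

*Case 2: $\delta>1/2$.* Take $l$ from Corollary 4.3. Then $\delta_l\ge1/2$, and (5.4) with $\omega\le1/6$ gives
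$$D\ge\delta_l-2\omega^2-3\omega^{3/2}-2\omega^3\ge\delta_l-\tfrac53\omega .$$
By (4.3), completing the squares in $|f(0)|$ and $\|f\|$,
$$2(1+\eta)e-\eta\bigl(f(0)^2+\|f\|^2\bigr)\le\frac{2(1+\eta)^2\omega^2}{\eta}\le\frac{8\omega^2}{6\omega}=\tfrac43\omega .$$
Hence $\Phi\le\rho_l^2-\eta+3\omega$. If $l=m$, then $\eta-\rho_l^2=6\omega\delta>3\omega$. Otherwise $\rho_l^2\le\omega$ and $\eta\ge6\omega$. In both cases $\Phi\le0$. □

The bound says that the relative decrease of $\|r\|^2$ is at least $(1-6\omega)(1-\rho_m^2)$. In particular, when $\omega\le1/6$, the eigenvalue residual of an inner iterate never exceeds its initial value. The peaks at the start of each inner cycle, seen for the zero guess in [11], do not occur.

We next replace the condition on $\omega$ by a condition on the starting vector.

**Corollary 5.2.** *Let $\lambda$ be a simple eigenvalue with unit eigenvector $y$, at distance $g$ from the rest of the spectrum. Assume that $\lambda$ is the eigenvalue nearest $\theta_0$ and that*
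$$\|r_0\|\le g/7 .$$
*Use $\gamma_k=\mathrm i/\|r_k\|$ and arbitrary $m_k\ge2$. Then, with $\rho_{m_k}$ evaluated at $z_k$,*
$$\|r_{k+1}\|^2\le\Bigl[1-\Bigl(1-\frac{6.3\|r_k\|}{g}\Bigr)\bigl(1-\rho_{m_k}^2\bigr)\Bigr]\|r_k\|^2, \tag{5.5}$$
*and $\angle(z_k,y)\to0$ at least linearly. If $m_k=m$ and the iteration does not terminate, then*
$$\limsup_{k\to\infty}\frac{\|r_{k+1}\|}{\|r_k\|}\le\min_{p\in\mathcal P_m,\ p(0)=1}\ \max_{\lambda_l\ne\lambda}|p(\lambda_l-\lambda)|. \tag{5.6}$$

*Proof.* Suppose that $z$ satisfies the two hypotheses, and let $\tilde g$ be the distance from $\theta$ to the other eigenvalues. We use the standard bounds [9, Theorem 11.7.1]
$$\sin\angle(z,y)\le\|r\|/\tilde g,\qquad |\lambda-\theta|\le\|r\|^2/\tilde g .$$
Since $|\lambda-\theta|\le\|r\|$, we have $\tilde g\ge6g/7$. The second bound then gives $|\lambda-\theta|\le g/42$, so $\tilde g\ge41g/42$.

For a unit vector $d\perp z$ we have $|y^*d|\le\sin\angle(z,y)$. Consequently
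$$\|Hd\|^2=\|Cd\|^2-|r^*d|^2\ge\tilde g^2-2\|r\|^2\ge(g/1.05)^2 .$$
Thus $\omega\le1.05\|r\|/g\le0.15$, and Theorem 5.1 gives (5.5). It also gives $\|r_+\|\le\|r\|$ and $|\theta_+-\lambda|\le2g/7<g/2$. So $z_+$ again satisfies the hypotheses.

The condition number of $H$ is at most $\kappa=1.05\,(\lambda_{\max}-\lambda_{\min})/g$. A residual polynomial of the form $1-ct^2$ shows that $\rho_2\le(\kappa^2-1)/(\kappa^2+1)$. Hence
$$\delta_m\ge\kappa^{-2}\qquad(m\ge2). \tag{5.7}$$
The factor in (5.5) is therefore at most $1-0.1\kappa^{-2}$, which proves linear convergence. Finally, the eigenvalues of $H$ tend to the numbers $\lambda_l-\lambda$ with $\lambda_l\ne\lambda$, and (5.6) follows. □

By (4.1), the Newton iterate $z-f_m(H)r$ satisfies (5.1) with $\omega^2$ in place of $6\omega$. The two bounds thus agree to leading order. For inexact RQI the first power of $\omega$ cannot be improved, as the next example shows.

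**Example 2.** Let $m=2$, $z=(1,0,0)^T$ and
$$C=\begin{pmatrix}0&r^*\\ r&H\end{pmatrix},\qquad H=\operatorname{diag}(1/\omega,\,2/\omega),\qquad r=(\sqrt{1-\tau},\sqrt\tau)^T,\quad 0<\tau\le\tfrac12,$$
with $\omega$ small. Then $\rho_2=0$ and $e(f_2)=-\omega^2/2$.

The minimizer $f$ of $J$ is continuous in $\tau$. By (5.2) it satisfies $\|tf\|\le2$, so $\|f\|\le2\omega$. At $\tau=1/2$ we have $\rho_1^2=1/10$, and (4.4) gives $e=O(\omega^2)$. As $\tau\to0$ we have $(1-e)^2\le J(f)\le J(t-1/\omega)\to0$. Hence $e=\omega$ for some $\tau$.

For this $\tau$, let $\tilde s$ be the vector $s$ of (4.2) that belongs to $f_2$. The normal equations give
$$J(f)=s^*\tilde s+(Cs)^*C\tilde s=1-\omega+O(\omega^2),$$
so $\|Cw\|^2=J(f)-1+2e=\omega+O(\omega^2)$. Moreover $|f(0)|=|\langle f\rangle-e\langle t\rangle|\le3/2+O(\omega)$, so $\|w\|^2\le13/4+O(\omega)$. For small $\omega$, the left side of (5.1) is thus at least $\omega/4$, although $\rho_2=0$.

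## 6 Other nonreal starting guesses.

The choice $\zeta=\mathrm i$ gives simple constants, but local convergence only requires that $\zeta$ be nonreal.

**Proposition 6.1.** *Let $\zeta\in\mathbb C\setminus\mathbb R$. There are positive constants $K$ and $\omega_0$, depending only on $\zeta$, such that for $\omega\le\omega_0$, $m\ge1$ and $w^{(0)}=\zeta z/\|r\|$,*
$$\|r_+\|^2+(\theta_+-\theta)^2\le(\rho_m^2+K\omega)\|r\|^2 .$$

*Proof.* Let $\|r\|=1$. All implied constants below depend only on $\zeta$. By (2.2) and (4.2), CR minimizes
$$J(f)=|1-e+\zeta\langle f\rangle|^2+\|f+\zeta(1-e-tf)\|^2 .$$
With $a=f(0)$, the same formulas give
$$\|Cw\|^2=J(f)-1+2\bigl(e-\langle f\rangle\operatorname{Re}\zeta\bigr),\qquad z^*w=a+\zeta(1-e).$$
Comparison with the polynomial $f_l$ of Corollary 4.3 shows that the minimizer satisfies
$$J(f)\le1+|\zeta|^2\rho_m^2+O(\omega).$$

In particular, both terms of $J(f)$ are $O(1)$. Taking imaginary parts inside them shows that $\langle f\rangle$ and $\|1-e-tf\|$ are $O(1)$. Hence $e$ and $\|tf\|$ are $O(1)$, and $\|f\|=O(\omega)$. By (4.3), $e=O(\omega(1+|a|))$.

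Because $a$ is real and $\zeta$ is not, $|\zeta+a|\ge c(1+|a|)$ for some $c=c(\zeta)>0$. It follows that $|z^*w|=|\zeta+a|(1+O(\omega))$, and
$$\frac{\|Cw\|^2}{\|w\|^2}\le\frac{|\zeta|^2}{|\zeta+a|^2}\,\rho_m^2+O(\omega)\le\rho_m^2+O(\rho_m^2|a|)+O(\omega).$$
By the definition of $\rho_{m-1}$, we have $\rho_m|a|\le\rho_{m-1}|a|\le\|f\|=O(\omega)$. Now use (2.3). □

**Corollary 6.2.** *Let $A$ have simple eigenvalues, let $1<j<n$, and fix $2\le m\le n-2$. For inexact RQI with inner guess $\zeta z/\|r\|$, the eigenvector $y_j$ attracts if and only if $\zeta$ is not real.*

*Proof.* For real $\zeta$, apply Theorem 3.2. For nonreal $\zeta$, take $\|r_0\|\le g/7$ so small that $1.05\|r_0\|/g\le\min\{\omega_0,\,1/(2K\kappa^2)\}$, with $\lambda_j$ the eigenvalue nearest $\theta_0$. By Proposition 6.1 and (5.7), the induction in Corollary 5.2 applies with the factor $1-\kappa^{-2}/2$. □

## 7 Real arithmetic and preconditioning.

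If $A$ and $z$ are real, the imaginary guess makes the inner vectors complex, and each product with $A$ costs two real products. The outer iterates can nevertheless be kept real. Indeed,
$$\frac{\|Cw\|^2}{\|w\|^2}=\frac{\|C\operatorname{Re}w\|^2+\|C\operatorname{Im}w\|^2}{\|\operatorname{Re}w\|^2+\|\operatorname{Im}w\|^2}.$$
Among the nonzero vectors $v\in\{\operatorname{Re}w,\operatorname{Im}w\}$, keep one with the least ratio $\|Cv\|/\|v\|$. Theorem 5.1 and Corollary 5.2 then hold unchanged. Theorem 3.2 does not apply to this real iteration, which switches between two vectors.

Now let $P=L^*L$ be a fixed positive definite preconditioner. The strategy of [11, Section 6] solves
$$\hat C\hat w=\hat z,\qquad \hat C=L^{-*}CL^{-1},\quad \hat z=Lz/\|Lz\|,\quad w=L^{-1}\hat w. \tag{7.1}$$
It preserves the property on which our analysis rests, namely $\hat z^*\hat C\hat z=0$.

**Proposition 7.1.** *Apply any number $m_k\ge2$ of CR steps to (7.1), starting from $\mathrm i\hat z/\|\hat C\hat z\|$. Then the eigenvector $y$ of every simple eigenvalue $\lambda$ attracts, on a neighborhood that may depend on $A$ and $P$.*

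*Proof.* Let $N(z)=\|\hat C\hat z\|$. Near $y$ this is comparable to $\|r\|$ and to $\sin\angle(z,y)$. As $z\to y$, the eigenvalues of the compression of $\hat C$ to $\hat z^\perp$ tend to the $n-1$ nonzero eigenvalues of $L^{-*}(A-\lambda I)L^{-1}$. For the pair $(\hat C,\hat z)$ we therefore have $\omega=O(N(z))$, and $\rho_2$ is bounded away from $1$.

Theorem 5.1 and (2.3) give a constant $\sigma<1$ such that, near $y$,
$$\|L^{-*}(A-\theta I)w\|\le\sigma N(z)\|Lw\| .$$
Since $\theta-\lambda=O(N(z)^2)$, this implies $\sin\angle(w,y)=O(N(z))$. Hence $\theta_+-\theta=O(N(z)^2)$, and
$$N(z_+)\le\sigma N(z)+O(N(z)^2).$$
The claim follows by induction. □

## 8 Conclusions.

With exact solves, the inner starting guess has no effect on RQI. With a fixed number $2\le m\le n-2$ of unpreconditioned CR steps and a simple spectrum, it decides whether an interior eigenvector attracts. Real continuous guesses $\gamma z$ fail for a topological reason, and nonreal multiples of $z/\|r\|$ succeed. For the guess $\mathrm iz/\|r\|$, the region of convergence and the comparison with the Newton equation are independent of the norm of the matrix and of the number of inner steps.

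For nonzero real guesses we have not determined whether the lost starting vectors have positive measure. The effect of rounding errors, and the extension to invariant subspaces, also remain to be studied.

## Appendix A

*Proof of Theorem 3.3.* We construct vectors near $y_j$ whose orbits enter an open set that the iteration cannot leave.

*Step 1. If $\lambda_1<\theta<(\lambda_1+\lambda_2)/2$, then $\theta_+<\theta$.*

For a unit vector $d\perp z$ we have $d^*Ad+\theta\ge\lambda_1+\lambda_2$. So $H$ is positive definite, and the function
$$Q(d)=(z+d)^*C(z+d)=2\operatorname{Re}r^*d+d^*Hd$$
is convex on $z^\perp$. Let $d_l$ be the iterate after $l-1\ge1$ Conjugate Gradient steps on (2.4). Then $Q(d_l)=r^*d_l<0$. The $l$th Galerkin iterate for $Cw=z$ is $(z+d_l)/(r^*d_l)$; cf. [11, Proposition 3.2].

The first CR iterate is zero. Each later one is a convex combination of its predecessor and the Galerkin iterate of the same step [10, Section 6.5.7]. Since $w\neq0$, it follows that $w$ is a negative multiple of $z+d$, where $d$ is a convex combination of the $d_l$. Thus $Q(d)<0$, which means $\theta_+<\theta$.

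*Step 2. Vectors near $y_j$ are mapped arbitrarily close to a vector $\bar w\in\operatorname{span}\{y_1,y_n\}$ with Rayleigh quotient $t_1$.*

Fix a small $\varepsilon>0$. For $0\le\tau\le1$, let $z(\tau)$ have the squared coefficients
$$c_j^2=1-\varepsilon,\qquad c_1^2=\varepsilon(1-\tau),\qquad c_n^2=\varepsilon\tau,$$
and no others. Replace every $c_l^2$ by $(1-\xi)c_l^2+\xi/n$, with $\xi>0$ small, and take all $c_l>0$. By Lemma 3.1, $y_j^*w$ is continuous in $\tau$, positive at $\tau=0$ and negative at $\tau=1$. Choose $\tau$ with $y_j^*w=0$. Let $\xi\to0$ along a sequence for which the coefficients converge, say $c_l\to\bar c_l$.

The inner residual $s=z-Cw$ has real coefficients $s_l$, with $s_j=c_j$ and $\|s\|\le1$. Since $m\ge3$, the normal equations give
$$\sum_ls_lc_l\mu_lh(\mu_l)=0\qquad\text{for all } h\in\mathcal P_2 .$$
Take $h$ monic, with zeros at two of the nodes $\mu_1,\mu_j,\mu_n$. The terms with $l\notin\{1,j,n\}$ tend to zero.

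The zeros $\mu_1,\mu_n$ give $\mu_j\to0$. Hence $\alpha\bar c_1^2=\beta\bar c_n^2$, and both sides are positive. The other two choices of zeros then give $s_1\to0$ and $s_n\to0$. Consequently $\|s\|^2=z^*s\to\bar c_j^2$. Since also $s_j^2\to\bar c_j^2$, we have $s_l\to0$ for every $l\ne j$. From $y_l^*w=(c_l-s_l)/\mu_l$ for $l\neq j$ we obtain
$$w\to\bar w=-\frac{\bar c_1}{\alpha}\,y_1+\frac{\bar c_n}{\beta}\,y_n .$$
The ratio $|y_n^*\bar w|^2/|y_1^*\bar w|^2$ equals $(\alpha/\beta)^3=R_1$, so the Rayleigh quotient of $\bar w$ is $t_1$.

*Step 3. Conclusion.*

On $\operatorname{span}\{y_1,y_n\}$ the inner solves are exact, and a step cubes this ratio. The orbit of $\bar w$ therefore has the Rayleigh quotients $t_1,t_2,\dots$, which tend to $\lambda_1$. None of them is an eigenvalue, so by Lemma 3.1(b) the iteration is continuous at each point of this orbit. Hence an open neighborhood $V$ of $\bar w/\|\bar w\|$ is carried in finitely many steps into the set $\theta<(\lambda_1+\lambda_2)/2$. By Step 1, the iterates then stay in that set.

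For small $\xi$, the vector $z$ of Step 2 is mapped into $V$. By Lemma 3.1(a), so is an open neighborhood of $z$. Since $\varepsilon$ and $\xi$ can be taken arbitrarily small, the theorem follows. □
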